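# On the smoothness required by the nonmonotone projected gradient method for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Armijo search of the projected gradient method can be performed along the feasible direction or along the projection arc. For a continuously differentiable convex objective and a monotone search, both variants converge whenever solutions exist. We show that they behave differently when the search refers to the largest of the last $m+1$ objective values, as in the spectral projected gradient method (SPG). Assume that solutions exist, that the initial trial stepsizes stay in a compact subinterval of $(0,\infty)$, and that the gradient is Hölder continuous with exponent $\nu\in(0,1]$ on the initial feasible level set. With the search along the arc, the whole sequence converges to a solution for all $m$ and $\nu$. With the search along the feasible direction, it does so if $\nu>\nu_m$, where $\nu_1=0$, $\nu_2=2/\sqrt3-1$ and $\nu_m\uparrow1/3$. This threshold is exact: for each $m\ge2$ there is a convex function with $\nu_m$-Hölder gradient for which this variant of SPG fails to converge on a box in $\mathbb R^{2m+2}$. For these $m$, the example answers a question of Iusem in the negative.

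## 1 Introduction

### 1.1 The problem

We consider
$$\min f(x)\quad\text{s.t.}\quad x\in C,\tag{1}$$
with $f:\mathbb R^n\to\mathbb R$ convex and continuously differentiable, and $C\subset\mathbb R^n$ closed and convex. We assume throughout that (1) has solutions. Level sets need not be bounded.

In the projected gradient method one may backtrack either after projecting or before projecting. This choice is usually discussed in terms of cost, since the first alternative needs a single projection per iteration. We ask whether it can also decide if the iterates converge. It can, once the search is nonmonotone, and we determine the Hölder exponents that suffice for each alternative.

### 1.2 The method and its two searches

Fix $\sigma\in(0,1)$, $0<\tilde\beta\le\hat\beta$ and an integer $m\ge0$, called the *memory*. Let $P_C$ be the orthogonal projection onto $C$.

**Initialization:** Choose $x^0\in C$.

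**Iterative step:** Stop if $x^k$ solves (1). If not, set $g^k=\nabla f(x^k)$, choose $\beta_k\in[\tilde\beta,\hat\beta]$, and define trial points by one of the following options, the same for all $k$.

i) *Search along the feasible direction:*
$$x^k(\gamma)=x^k+\gamma(z^k-x^k),\qquad z^k=P_C(x^k-\beta_kg^k).\tag{2}$$

ii) *Search along the arc:*
$$x^k(\gamma)=P_C(x^k-\gamma\beta_kg^k).\tag{3}$$

Set $x^{k+1}=x^k(\gamma_k)$, where $\gamma_k$ is the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that
$$f(x^k(\gamma))\le\psi_k-\sigma\langle g^k,x^k-x^k(\gamma)\rangle,\qquad \psi_k=\max_{0\le j\le\min\{k,m\}}f(x^{k-j}).\tag{4}$$

The two options coincide when $C=\mathbb R^n$. For $m=0$, (4) is Armijo's test, and for $m\ge1$ it is the test of Grippo, Lampariello and Lucidi [7]. The SPG method of Birgin, Martínez and Raydan [2] takes as $\beta_k$, for $k\geq1$, the median of $\tilde\beta$, $\hat\beta$ and
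$$\eta_k=\frac{\|x^k-x^{k-1}\|^2}{\langle x^k-x^{k-1},g^k-g^{k-1}\rangle},\tag{5}$$
provided that the denominator is positive.

### 1.3 Convergence of the whole sequence

For $m=0$, Iusem [8] proved that $\{x^k\}$ converges to a solution under option (i) and, by nearly the same argument, under option (ii) with constant $\beta_k$. For $m\ge1$, cluster points are known to be solutions [2]. However, the argument of [8] would require
$$\sum_{k=0}^\infty\big[\psi_k-f(x^{k+1})\big]<\infty,\tag{6}$$
and this series no longer telescopes. Whether the convergence theorem holds for the nonmonotone SPG was left open in [8, Section 5]. The results of this kind known to us add a hypothesis, such as uniform convexity [5], the Kurdyka–Łojasiewicz property [9], or summability of the tolerances $\psi_k-f(x^k)$ themselves [6].

From now on $m\ge1$. Our only additional hypothesis is that, for some $H>0$ and $\nu\in(0,1]$,
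$$\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu\quad\text{for all }x,y\in\Omega=\{z\in C:f(z)\le f(x^0)\}.\tag{7}$$
Define
$$r_m(\nu)=\frac{1-\nu}{2}\Big[(1+\nu)^{-m}+\sum_{i=1}^m(1+\nu)^{-i}\Big],\tag{8}$$
or equivalently
$$r_1=\frac{1-\nu}{1+\nu},\qquad(1+\nu)r_{i+1}=r_i+\frac{1-\nu}{2}.\tag{9}$$
The function $r_m$ decreases strictly on $[0,1]$ from $(m+1)/2$ to $0$. Let $\nu_m$ be the solution of $r_m(\nu)=1$. For fixed $\nu\in(0,1)$, $r_m(\nu)$ increases strictly with $m$ and tends to $(1-\nu)/(2\nu)$. Hence $\nu_m$ increases strictly to $1/3$. For instance,
$$\nu_1=0,\qquad\nu_2=\tfrac{2}{\sqrt3}-1\approx0.155,\qquad\nu_3\approx0.224,\qquad\nu_9\approx0.321.$$

Under (7), we prove (6) and convergence of $\{x^k\}$ to a solution for option (i) when $\nu>\nu_m$ (Section 3), and for option (ii) when $\nu>0$ (Section 4). Section 5 shows that for each $m\ge2$ option (i) can fail at $\nu=\nu_m$, even with spectral stepsizes and with $C$ a box.

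The reason for the difference is as follows. For (6) to fail, the iterates must repeatedly fall below the reference value and climb back at very little cost in (4). In option (i), a large gradient component that pushes against a nearby constraint is removed by the projection before backtracking starts. Each of the $m$ available steps can then climb in a new direction, on a finer scale. In option (ii), short trial steps still respond to that component, and several climbs achieve no more than one.

We borrow three ideas: the quasi-Fejér framework used in [8], the propagation of estimates through the memory window from [7], and the construction of nonconvergent convex examples by interpolation, as in [3, 4].

## 2 Preliminaries

We quote two known results. The first is the quasi-Fejér convergence theorem, in the form of [8, Proposition 1].

**Proposition 1.** *Let $Z\subset\mathbb R^n$ be nonempty, and suppose that $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\epsilon_k$ for all $z\in Z$ and all $k$, where $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$. Then $\{x^k\}$ is bounded. If it has a cluster point in $Z$, it converges to that point.*

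The second is the case $\omega(t)=t^\nu$ of an extension theorem of Azagra, Le Gruyer and Mudarra [1, Theorem 4.11].

**Proposition 2.** *Let $\nu\in(0,1]$ and $c>0$. Consider a family of triples $(x,\varphi,g)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$, any two of which satisfy*
$$\varphi'-\varphi-\langle g,x'-x\rangle\ge c\,\|g'-g\|^{1+1/\nu}.$$
*Then there is a convex $f:\mathbb R^n\to\mathbb R$, with gradient $\nu$-Hölder on $\mathbb R^n$, such that $f(x)=\varphi$ and $\nabla f(x)=g$ for all the triples.*

In Sections 2–4 we subtract a constant from $f$ so that the optimal value is $0$, and $x^*$ denotes any solution.

**Proposition 3.** *Let $x\in C$ with $f(x)>0$, and let $\beta>0$. Put $z=P_C(x-\beta\nabla f(x))$, $d=z-x$ and $a=-\langle\nabla f(x),d\rangle$. Then $d\ne0$, and*

*i) $\|d\|^2\le\beta a$;*

*ii) $f(x)-f(y)\le\dfrac{a}{\|d\|}\max\{\|d\|,\|y-x\|\}$ for all $y\in C$;*

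*iii) $\|x+\lambda d-x^*\|^2\le\|x-x^*\|^2+2\lambda\beta\,(a-f(x))$ for all $\lambda\in[0,1]$.*

**Proof.** The projection satisfies
$$\langle\nabla f(x)+d/\beta,\;y-z\rangle\ge0\qquad(y\in C).\tag{10}$$
Taking $y=x$ gives (i). By convexity and (10),
$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle\le a+\beta^{-1}\big(\langle d,y-x\rangle-\|d\|^2\big).\tag{11}$$
With $y=x^*$, this shows that $d\neq0$, and gives (iii) after expanding the square. By (i), the right side of (11) is at most $a+(a/\|d\|)\max\{0,\|y-x\|-\|d\|\}$, which proves (ii). ∎

**Corollary 1.** *Let $X\subset C$ be bounded, with $\inf_Xf>0$. There is $\bar\gamma\in(0,1]$ such that, under either option, (4) holds whenever $x^k\in X$ and $0<\gamma\le\bar\gamma$. In particular, each search terminates.*

**Proof.** The vector $s=x^k(\gamma)-x^k$ satisfies $\|s\|\le\gamma\hat\beta\|g^k\|$. It is a positive multiple of a vector $d$ as in Proposition 3, with $\|d\|\le\hat\beta\|g^k\|$. Proposition 3(ii) with $y=x^*$ gives $-\langle g^k,s\rangle\ge c\|s\|$, with $c>0$ uniform on $X$. Since $\nabla f$ is uniformly continuous on bounded sets, for all small $\gamma$, uniformly on $X$,
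$$f(x^k+s)\le f(x^k)+\langle g^k,s\rangle+(1-\sigma)c\|s\|\le\psi_k+\sigma\langle g^k,s\rangle.\qquad∎$$

For an infinite sequence generated by the method, write
$$f_k=f(x^k),\qquad s^k=x^{k+1}-x^k,\qquad\delta_k=-\langle g^k,s^k\rangle,\qquad u_k=\psi_{k-1}-f_k\quad(k\ge1).$$
Thus (6) reads $\sum u_k<\infty$. By (4), $\{\psi_k\}$ is nonincreasing, all iterates lie in $\Omega$, and $0<u_k\le\psi_{k-1}$. Under both options, (4) and Proposition 3 give
$$\sigma\delta_k\le u_{k+1},\qquad\|s^k\|^2\le\hat\beta\gamma_k\delta_k,\tag{12}$$
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2+2\hat\beta\delta_k-2\tilde\beta\gamma_kf_k.\tag{13}$$
Hypothesis (7) will enter only through
$$f_{k+1}-f_k\le\langle g^{k+1},s^k\rangle\le\langle g^{k+1}-g^k,s^k\rangle\le H\|s^k\|^{1+\nu}.\tag{14}$$

## 3 Option (i): convergence above the threshold

In this section, let $d^k=z^k-x^k$ and $a_k=-\langle g^k,d^k\rangle$, so that $\delta_k=\gamma_ka_k$. Put $B=(\hat\beta/\tilde\beta)^{1/2}\ge1$. We first show that a single small $a_i$ limits all later decrease of $f$.

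**Proposition 4.** *For $i\le k$,*
$$f_i-f_k\le\sum_{j=i}^{k-1}\gamma_j\big(a_i+B\sqrt{a_ia_j}\big).$$

**Proof.** By (10), the affine function $b(y)=\langle g^i+d^i/\beta_i,\,y-z^i\rangle$ is nonnegative on $C$. Also $b(x^i)\le a_i$. Since $z^j\in C$, we have $b(x^{j+1})\ge(1-\gamma_j)b(x^j)$, and therefore $b(x^i)-b(x^k)\le a_i\sum_{j=i}^{k-1}\gamma_j$. By convexity,
$$f_i-f_k\le\langle g^i,x^i-x^k\rangle=b(x^i)-b(x^k)+\beta_i^{-1}\sum_{j=i}^{k-1}\gamma_j\langle d^i,d^j\rangle .$$
Proposition 3(i) gives $\beta_i^{-1}\|d^i\|\|d^j\|\le B\sqrt{a_ia_j}$. ∎

Next we examine the $m$ steps that follow $x^k$. Put
$$I_k=\{k,\dots,k+m\},\qquad\varepsilon_k=\psi_{k-1}-\psi_{k+m}.$$

**Proposition 5.** *Assume (7), and let $r=r_m(\nu)$ and $\theta\in(0,1)$. There is $M_\theta$ such that each $k\ge1$ satisfies at least one of the following:*

*a) $u_k\le2\theta\gamma_i\psi_i$ for some $i\in I_k$;*

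*b) $\psi_{k-1}-f_i\le u_k/2$ and $a_i\le\theta^2\psi_{k-1}$ for some $i\in I_k$;*

*c) $u_k\le M_\theta\,\varepsilon_k\,\psi_{k-1}^{-r}$.*

**Proof.** Below, $c$ and $M$ denote positive constants independent of $k$, which may change from line to line. Write $\Psi=\psi_{k-1}$, $u=u_k$ and $v_i=\Psi-f_i$ for $i\in I_k$. Then $0<v_i\le\Psi\le\psi_0$, $v_k=u$, and $\varepsilon_k=\min_{i\in I_k}v_i=v_p$ for some $p\in I_k$.

If $\varepsilon_k>u/2$, then (c) holds, because $\Psi\le\psi_0$. Suppose that $\varepsilon_k\le u/2$ and that (a) fails. Then $p>k$, and $\psi_i\ge\Psi/2$ for $i\in I_k$. Together with (12), this gives
$$\gamma_i\le\frac{u}{\theta\Psi},\qquad\sigma\delta_i\le v_{i+1}\qquad(k\le i<p).\tag{15}$$

Suppose that (b) fails too. Put $w_i=v_i/u$, and let $l$ be the last index in $\{k,\dots,p-1\}$ with $w_l>1/2$. By (12) and (15),
$$\|s^l\|^2\le Mu^2w_{l+1}/\Psi .$$
For $l<i<p$ we have $w_i\le1/2$, hence $a_i>\theta^2\Psi$, and so
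$$\|s^i\|^2\le\hat\beta\delta_i^2/a_i\le Mu^2w_{i+1}^2/\Psi .$$
Substitute these bounds in (14), divide by $u$, and use $u^\nu\Psi^{-(1+\nu)/2}\le\Psi^{-(1-\nu)/2}$. We obtain
$$\tfrac12\le w_{l+1}+M\Psi^{-(1-\nu)/2}\,w_{l+1}^{(1+\nu)/2},\tag{16}$$
$$w_i\le w_{i+1}+M\Psi^{-(1-\nu)/2}\,w_{i+1}^{1+\nu}\qquad(l<i<p).\tag{17}$$
In each inequality, one of the two terms on the right is at least half of the left side. Thus (16) gives $w_{l+1}\ge c\Psi^{r_1}$, and (17) gives
$$w_{i+1}\ge c\min\Big\{w_i,\ \big(\Psi^{(1-\nu)/2}w_i\big)^{1/(1+\nu)}\Big\}.$$
Since the $r_j$ are nondecreasing and $\Psi\le\psi_0$, induction with (9) yields $w_{l+j}\ge c\Psi^{r_j}$ for $1\le j\le p-l$. As $p-l\le m$, we conclude that $\varepsilon_k/u=w_p\ge c\Psi^{r_m}$, which is (c). ∎

**Theorem 1.** *Assume that (1) has solutions and that (7) holds with $\nu>\nu_m$. Then the method with option (i) either stops at a solution, or generates a sequence that satisfies (6) and converges to a solution.*

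**Proof.** Suppose that the sequence is infinite. We have $r=r_m(\nu)\in[0,1)$. Take $\theta=\sigma/(48B^3(m+1))$. Fix $K\ge2$, and put
$$S=\sum_{k=1}^Ku_k,\qquad T=\sum_{k=1}^{K-1}\gamma_k\psi_k.$$
By (12), $\sum_{k=1}^{K-1}\delta_k\le S/\sigma$. We split $S$ according to Proposition 5.

Each $i$ belongs to at most $m+1$ sets $I_k$. Hence the indices satisfying (a) contribute at most $2\theta(m+1)\big(T+(m+1)\psi_0\big)$.

Since $\varepsilon_k\psi_{k-1}^{-r}\le\int_{\psi_{k+m}}^{\psi_{k-1}}t^{-r}dt$, the indices satisfying (c) contribute at most $M_\theta(m+1)\psi_0^{1-r}/(1-r)$.

Now consider the indices in $\{1,\dots,K\}$ that satisfy (b) and lie in one residue class modulo $m+1$. We claim that any two consecutive ones, $k<k'$, satisfy
$$u_{k'}\le\tfrac12u_k+(\psi_{k-1}-\psi_{k'-1})+3B\theta\sum_{j=k}^{k'-1}(\gamma_j\psi_j+\delta_j).\tag{18}$$
If $\psi_{k'-1}\le\psi_{k-1}/2$, this follows from $u_{k'}\le\psi_{k'-1}$. Otherwise, let $i\in I_k$ be given by (b). Then $i<k'$, and $a_i\le2\theta^2\psi_j$ for $i\le j<k'$. By Proposition 4,
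$$u_{k'}\le(\psi_{k-1}-f_i)+(f_i-f_{k'})\le\tfrac12u_k+\sum_{j=i}^{k'-1}\gamma_j\Big(2\theta^2\psi_j+B\theta\sqrt{2\psi_ja_j}\Big).$$
Since $\sqrt{2\psi_ja_j}\le\psi_j+a_j$, (18) follows. Summing (18), and bounding the first term of the class by $\psi_0$, we find that the class contributes at most $4\psi_0+6B\theta(T+S/\sigma)$.

Adding all contributions gives, with $M$ independent of $K$,
$$S\le8B(m+1)\theta\,(T+S/\sigma)+M.\tag{19}$$
On the other hand, $\gamma_kf_k\ge\gamma_k\psi_k-u_k$. Summing (13) over $1\le k<K$, we get
$$T\le\frac{\|x^1-x^*\|^2}{2\tilde\beta}+\Big(1+\frac{B^2}{\sigma}\Big)S.\tag{20}$$
Since $1+B^2/\sigma+1/\sigma\le3B^2/\sigma$, our choice of $\theta$ turns (19)–(20) into $S\le S/2+M'$, with $M'$ independent of $K$. Therefore $\sum u_k<\infty$ and, by (20), $\sum\gamma_k\psi_k<\infty$.

By (12) and (13), Proposition 1 applies with $Z$ the solution set, so $\{x^k\}$ is bounded. Moreover $f_k=\psi_{k-1}-u_k$ tends to $\psi_\infty=\lim\psi_k$. If $\psi_\infty>0$, Corollary 1 bounds $\gamma_k$ away from zero, contradicting $\sum\gamma_k\psi_k<\infty$. Hence $f_k\to0$ and all cluster points are solutions. Proposition 1 completes the proof. ∎

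## 4 Option (ii): convergence for every exponent

For the search along the arc, Proposition 5 holds in a stronger form. Alternative (b) disappears, and the exponent does not depend on $m$.

**Proposition 6.** *Assume (7) and consider option (ii). Let $r=(1-\nu)/(1+\nu)$ and $\theta\in(0,1)$. There is $M_\theta$ such that each $k\ge1$ satisfies (a) or (c) of Proposition 5 with this $r$.*

**Proof.** We keep the notation of that proof. Its argument up to (15) applies to both options, so we may assume that $p>k$ and that (15) holds.

Put $V_i=\max_{i\le j\le p}v_j$. These numbers are nonincreasing, with $V_k\ge u$ and $V_p=\varepsilon_k$. Call $i\in\{k,\dots,p-1\}$ *steep* if $V_{i+1}\le\sigma V_i/4$. Along a run of indices that are not steep, $V$ decreases by a factor of at most $(4/\sigma)^m$. In particular, (c) holds if no index is steep.

Let $i$ be steep. Then $V_i=v_i$, and $f_j-f_i\ge V_i/2$ for $i<j\le p$. Taking $j=i+1$ and using (14), we get
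$$\|s^i\|\ge cV_i^{1/(1+\nu)}.\tag{21}$$
For $i<j<p$, (15) gives $\delta_j\le V_i/4$. In option (ii), $x^{j+1}$ is itself a projection, so Proposition 3(ii) applies with $d=s^j$, $a=\delta_j$ and $y=x^i$:
$$\frac{V_i}{2}\le\frac{\delta_j}{\|s^j\|}\max\{\|s^j\|,\|x^j-x^i\|\}.$$
This forces $\|s^j\|<\|x^j-x^i\|$. Thus the distance to $x^i$ at most doubles at each of these steps, and $\|x^j-x^i\|\le2^m\|s^i\|$. The same inequality then yields
$$V_{j+1}\ge\sigma\delta_j\ge cV_i\|s^j\|/\|s^i\|\qquad(i<j<p).\tag{22}$$

For steep $i$, define $E_i=V_iV_{i+1}/\|s^i\|$. If $j$ is the next steep index, then $V_j\ge cV_{i+1}$, and (22) gives $E_j\ge cE_i$.

Now let $i$ be the first steep index and $j$ the last one. There are at most $m$ steep indices, so again $E_j\ge cE_i$. Using (21) at $j$,
$$\varepsilon_k\ge cV_{j+1}=cE_j\frac{\|s^j\|}{V_j}\ge cE_i\,\Psi^{-\nu/(1+\nu)}.$$
Finally $V_i\ge cu$, so (12), (15) and (21) give
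$$E_i\ge\frac{\sigma V_i\delta_i}{\|s^i\|}\ge\frac{\sigma V_i\|s^i\|}{\hat\beta\gamma_i}\ge c\,u^{1/(1+\nu)}\Psi\ge c\,u\,\Psi^{1/(1+\nu)}.$$
Hence $\varepsilon_k\ge cu\Psi^r$, which is (c). ∎

**Theorem 2.** *Assume that (1) has solutions and that (7) holds with some $\nu\in(0,1]$. Then, for every $m$, the method with option (ii) either stops at a solution, or generates a sequence that satisfies (6) and converges to a solution.*

**Proof.** The exponent in Proposition 6 lies in $[0,1)$. The proof of Theorem 1 used option (i) only in Proposition 5 and in the treatment of alternative (b). It therefore applies with Proposition 6 in place of Proposition 5, omitting that treatment. ∎

In particular, every positive Hölder exponent suffices in the unconstrained case.

## 5 Option (i): failure at the threshold

**Theorem 3.** *Let $m\ge2$, $\sigma\in(0,1)$, $0<\tilde\beta\le\hat\beta$ and $C=[0,3]^{2m+2}$. There exist a convex $f:\mathbb R^{2m+2}\to\mathbb R$ with globally $\nu_m$-Hölder gradient, and $x^0\in C$, such that option (i) with $\beta_k\equiv\tilde\beta$ generates an infinite sequence that does not converge. Along this sequence $0<\eta_k\le\tilde\beta$ for all $k\ge1$, so it is also the SPG sequence with $\beta_0=\tilde\beta$.*

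**Proof.** If $f$ works for $\tilde\beta=1$, then $f/\tilde\beta$ works in general, so we take $\tilde\beta=1$. We write down a sequence of triples $(x,\varphi,g)$, obtain $f$ from Proposition 2, and check that the method visits the points in the order listed.

*Step 1: parameters.* Let $\nu=\nu_m$, so that $0<r_1<\dots<r_m=1$. Put
$$\mu=\frac{\nu}{1+\nu}<\frac14,\qquad\Lambda=\frac5{1-\sigma}.$$
Write $x=(w,t)\in\mathbb R^{2m+1}\times\mathbb R$, and let $e_1,\dots,e_{2m+1}$ be the canonical basis of the first factor.

The sequence consists of stages $j=1,2,\dots$, each with a parameter $h=h_j$. We take $h_1$ small, and each $h_{j+1}\le h_j/2$ small enough in terms of $h_j$. The symbols $o$, $O$ and $\asymp$ refer to $h\to0$, with constants depending only on $m$ and $\sigma$.

Within a stage, set
$$U_1=h,\qquad U_{i+1}=h^{1+r_i}\quad(1\le i\le m).$$
Thus $U_{i+1}=o(U_i)$ and $U_{m+1}=h^2$. For $2\le i\le m$, let $\alpha_i$ be the largest power of $1/2$ not exceeding $U_{i+1}/(4\Lambda h)$. Define
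$$\rho_1=\tfrac12\sqrt{U_2},\qquad\rho_i=\alpha_i\sqrt h\quad(2\le i\le m),\qquad W_i=\Lambda U_i/\rho_i\quad(1\le i\le m).$$
By (9), $(1+\nu)(1+r_1)/2=1$, and $(1+\nu)(r_i+\frac12)=1+r_{i-1}$ for $i\ge2$. Hence, for $1\le i\le m$,
$$\rho_i\asymp U_i^{1-\mu},\qquad W_i\asymp U_i^\mu,\qquad\rho_i=o(\sqrt h),\qquad\sqrt h\le U_{m+1}^\mu=o(W_i).\tag{23}$$
Next put
$$q_1=\rho_1e_1,\qquad q_i=(1-\alpha_i)q_{i-1}+\rho_ie_i\quad(2\le i\le m),\qquad p_i=\rho_1e_{m+1+i}\quad(0\le i\le m),$$
$$G_i=\sum_{l=1}^iW_le_l,\qquad F_i=(\Lambda-2)h+\sum_{l=2}^iU_l\qquad(1\le i\le m).$$
Then
$$\|q_i\|=O(\rho_1),\qquad\langle G_i,q_i\rangle=(\Lambda+o(1))h.\tag{24}$$
Finally, let $\kappa=1+\sum_{i=2}^m\alpha_i$, $N=\lfloor1/(\kappa h)\rfloor$ and $\tau=1/(\kappa N)$. We have $h\le\tau=(1+o(1))h$.

*Step 2: the triples.* The $w$-components of the points of a stage are
$$p_1,\dots,p_m,q_m,\quad\text{followed by $N$ copies of the cycle}\quad p_0,q_1,\dots,q_m.$$
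In odd stages put $t=1+\xi$ and $\omega=1$. In even stages put $t=2-\xi$ and $\omega=-1$. The number $\xi$ starts at $0$. It increases by $\tau$ in each move $q_m\to p_0$, by $\alpha_i\tau$ in each move $q_{i-1}\to q_i$, and is otherwise unchanged. It ends at $N\kappa\tau=1$, so each stage starts at the value of $t$ where the previous one ended.

Call a point *low* if its $w$-component is some $p_i$, and *high* if it is some $q_i$. The points with $w=q_m$ are the *peaks*, and the last peak of a stage is its *exit*. Let $x^+$ denote the successor of $x$. We assign the following data.

- At a low point, $\varphi=\rho_1^2/2$ and $g=x-x^+$. The last component of this $g$ is zero.
- At a high point with $w=q_i$, other than the exit, $\varphi=F_i-\tau\xi$ and $g=(G_i-c_i,-\omega\tau)$. Here $c_i=\sqrt h\,e_{i+1}$ for $i<m$, and $c_m=p_0$.
- At the exit, $\varphi=F_m-\tau+\tau^2/2$ and $g=(G_m-p_1',0)$, where $p_1'$ is the vector $p_1$ of the next stage.

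Put $A_x(y)=\varphi+\langle g,y-x\rangle$ and $D(x',x)=\varphi'-A_x(x')$. Let $t'\in[1,2]$, and let $w'\ge0$ have its first $m$ coordinates equal to zero. From the definitions and (24),
$$\varphi\ge(\Lambda-3-o(1))h\ge h,\qquad A_x(w',t')\le(-2+o(1))h\le-h\qquad(x\text{ high}),\tag{25}$$
$$\varphi=U_2/8,\qquad A_x(0,t')=-U_2/8\qquad(x\text{ low}).\tag{26}$$

*Step 3: existence of $f$.* Two points of one stage with the same $w$, neither of them the exit, have $g=g'$ and $D(x,x')=D(x',x)=0$. For every other pair we find $i\in\{1,\dots,m+1\}$ such that
$$\min\{D(x,x'),D(x',x)\}\ge U_i/16,\qquad\|g-g'\|=O(U_i^\mu).\tag{27}$$
We then say that the pair has *order $i$*. Since $1+1/\nu=1/\mu$, (27) gives the hypothesis of Proposition 2. In cases (a)–(d) below, both points belong to the same stage, and the bound on $g-g'$ follows from (23).

a) Let $x,x'$ be low, with $w\ne w'$. Then $D(x',x)=\rho_1^2+\langle w^+,w'\rangle\ge U_2/4$, and likewise with the roles exchanged. The pair has order $2$.

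b) Let $x$ be high and $x'$ low. By (25), $D(x',x)\ge h$ and $D(x,x')\ge h-O(\rho_1^2)$. The pair has order $1$.

c) Let $w=q_i$ and $w'=q_l$ with $i<l$, where $x'$ is not the exit. The terms involving $t$ cancel in $D$. Moreover,
$$0\le\langle G_i,q_i-q_l\rangle\le(\alpha_{i+1}+\dots+\alpha_l)\langle G_i,q_i\rangle=O(U_{i+2}).$$
Consequently
$$D(x',x)=F_l-F_i+\langle G_i,q_i-q_l\rangle+\langle c_i,q_l\rangle\ge U_{i+1},$$
$$D(x,x')=F_i-F_l+\langle G_l-G_i,q_l\rangle-\langle G_i,q_i-q_l\rangle=(\Lambda-1+o(1))U_{i+1}.$$
The pair has order $i+1$.

d) Let $x'$ be the exit, and let $x\neq x'$ have $w=q_i$. Compare with the quantities obtained by giving $x'$ the data of an ordinary peak. Then $D(x',x)$ increases by $\tau^2/2$, and $D(x,x')$ changes by $\tau(1-\xi)-\tau^2/2$. If $i<m$, then $\tau^2=o(U_{i+1})$, and the pair has order $i+1$ by (c). If $i=m$, then $1-\xi\ge\tau$, so both quantities are at least $\tau^2/2$. In that case $\|g-g'\|=O(\sqrt h)$, and the pair has order $m+1$.

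e) Let $x$ belong to stage $j$ and $x'$ to a later stage. By the choice of $h_{j+1}$, the quantities $\|w'\|$, $\varphi'$ and $\|g'\|$ are as small as we wish in terms of $h_j$, uniformly over all later stages. Hence (25)–(26) give (27), with the $U_i$ of stage $j$. The order is $1$ if $x$ is high, and $2$ if $x$ is low.

Let $f$ be the function given by Proposition 2.

*Step 4: the reference values.* Let $x^0$ be the first peak of stage 1, and number the subsequent points consecutively. Peaks occur exactly every $m+1$ indices.

Consider a cycle, and let $\psi$ be the value at the peak preceding it. At the point of this cycle with $w=q_i$,
$$\psi-\varphi=\sum_{l=i+1}^mU_l+\tau^2\Big(1+\sum_{l=2}^i\alpha_l\Big),$$
except that $\tau^2/2$ must be subtracted at the exit. In all cases,
$$U_{i+1}/2\le\psi-\varphi\le2U_{i+1}.\tag{28}$$
It follows that the peak values decrease within a stage. They also decrease between stages, by the choice of the $h_j$. By (25), (26) and (28), the values are nondecreasing from the successor of a peak up to the next peak. Therefore $\psi_k$ is the value at the latest peak with index at most $k$.

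*Step 5: the searches.* We check that the method with $\beta_k=1$ moves from each $x$ to $x^+$. Put $z=P_C(x-g)$ and $\delta=\langle g,x-x^+\rangle$.

At a low point, $z=x^+$. In the move $p_0\to q_1$ we have $\delta=2\rho_1^2=U_2/2$, so $\gamma=1$ is accepted by (28). In the moves from $p_1,\dots,p_m$ in stage $j\ge2$, both $\delta$ and $f(x^+)$ are $O(h_j)$, while the reference value is at least $h_{j-1}$. Again $\gamma=1$ is accepted.

At a high point we have $q_i\le G_i$ coordinatewise, by (23), so the projection sets the first $i$ coordinates to zero. Thus $z=(c_i,t+\omega\tau)$, except at the exit, where $z=(p_1',t)$.

At a peak this says that $z=x^+$. By (24), $\sigma\delta=(\Lambda-5+o(1))h$, while $f(x^+)=o(h)$. By (25), $\gamma=1$ is accepted.

It remains to consider $w=q_{i-1}$ with $2\le i\le m$. Here $x^+=x+\alpha_i(z-x)$, and
$$\delta=\alpha_i\big(\langle G_{i-1},q_{i-1}\rangle+h+\tau^2\big)\le2\Lambda h\alpha_i\le U_{i+1}/2.$$
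By (28), $\gamma=\alpha_i$ passes the test. Every earlier trial has $\gamma\ge2\alpha_i$. For such $\gamma$, convexity, the inequality $f(x^+)\ge f(x)$ and (28) give
$$f(x+\gamma(z-x))\ge2f(x^+)-f(x)\ge\psi-4U_{i+1}+U_i/2>\psi.$$
All earlier trials are therefore rejected, and the search returns $\alpha_i$.

Since $z\ne x$ at every point, no iterate is a solution, and the method generates the whole list. Its last coordinate takes each of the values $1$ and $2$ infinitely often, so the sequence does not converge.

*Step 6: the spectral parameter.* With $s=x^+-x$,
$$\langle g^+-g,s\rangle=D(x^+,x)+D(x,x^+)\ge D(x^+,x)=f(x^+)-f(x)+\delta .$$
If $x$ is not a peak, the right side is at least $\delta\ge\|s\|^2$, by Step 4 and (12). If $x$ is a peak, it is at least $h$ by (25), whereas $\|s\|^2=o(h)$. Hence $0<\eta_k\le1$ for all $k\ge1$. ∎

## 6 Final remarks

1. By Theorems 1 and 3, hypothesis (7) guarantees convergence of option (i) for all memories and all dimensions if and only if $\nu\ge1/3$. For necessity, note that the box in Theorem 3 is bounded, so that (7) holds there for every $\nu\le\nu_m$. On that same problem, option (ii) converges from every starting point, by Theorem 2.

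2. Theorem 3 shows that [8, Theorem 1] does not extend to the nonmonotone SPG for any $m\ge2$, even when $C$ is compact. We make no claim about merely continuous gradients for option (ii), or for option (i) with $m=1$. The dimension of our example grows with $m$, and the threshold in a fixed small dimension may be lower.

3. In Theorems 1 and 2, halving is used only to bound $\gamma_k$ from below through Corollary 1. Both theorems therefore hold for any backtracking that starts at $\gamma=1$ and uses reduction factors in a compact subinterval of $(0,1)$, such as the safeguarded rule of [2].

## References

[1] D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.* **274** (2018), 3003–3032; arXiv:1706.02235.

[2] E.G. Birgin, J.M. Martínez and M. Raydan, Nonmonotone spectral projected gradient methods on convex sets, *SIAM J. Optim.* **10** (2000), 1196–1211.

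[3] J. Bolte, C.W. Combettes and E. Pauwels, The iterates of the Frank–Wolfe algorithm may not converge, arXiv:2202.08711.

[4] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

[5] Y.-H. Dai, On the nonmonotone line search, *J. Optim. Theory Appl.* **112** (2002), 315–330.

[6] O.P. Ferreira, M.V. Lemes and L.F. Prudente, On the inexact scaled gradient projection method, arXiv:2106.04786.

[7] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* **23** (1986), 707–716.

[8] A.N. Iusem, On the convergence properties of the projected gradient method for convex optimization, *Comput. Appl. Math.* **22** (2003), 37–52.

[9] Y. Qian, T. Tao, S. Pan and H. Qi, GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property, arXiv:2504.11385.
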